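# The Cost of Useless Teachers in Selective Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online selective sampling from $K$ linear teachers in dimension $d$, against an adversary who sees the learner's past queries and their answers. At margin $\varepsilon$, the algorithm of Dekel, Gentile and Sridharan (2012) requests $\tilde O(Kd^2/\varepsilon^2)$ labels. We ask how much can be saved when nearly all teachers answer by tossing fair coins. For large $d$, small $\varepsilon$, tolerance $\tau\le1/2$ and a sufficiently long polynomial horizon, we prove that every low-regret learner needs $\Omega(\min\{K,d\}\,d^2/\varepsilon^2)$ labels, even if it is promised that at most three teachers are informative. We then give an efficient algorithm that keeps the original regret bound, up to logarithmic factors, and requests $\tilde O((d^3+Kd^{5/3})/\varepsilon^2)$ labels at margin $\varepsilon$ when at most $d$ teachers are informative. Up to logarithmic factors, the optimal cost therefore grows linearly in $K$ until $K=d$, and then stays flat at least until $K=d^{4/3}$. For larger $K$, polynomial in $d$, a second lower bound of $\tilde\Omega(Kd^{3/2}/\varepsilon^2)$ leaves a gap of at most $\tilde O(d^{1/6})$.

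**Keywords:** online learning, label complexity, lower bounds, adaptive adversary, crowdsourcing

## 1. Introduction

Some paid annotators answer at random. A learner would like to stop paying them, but it must first make sure that they are not experts on a topic that has yet to come up.

The multiple-teacher model of Dekel et al. (2012) lets us put a price on this precaution. On each round an adversary presents an instance $\mathbf x_t\in\mathbb R^d$. The learner predicts a binary label and may then buy labels from any of $K$ teachers. The label of teacher $j$ has mean $\mathbf u_j^\top\mathbf x_t$, for an unknown vector $\mathbf u_j$, and the magnitude of this mean is the teacher's confidence. The correct prediction is determined by the most confident teachers. We call teacher $j$ a *spammer* if $\mathbf u_j=\mathbf 0$, and *informative* otherwise.

When every round is decided with margin $\varepsilon$, Dekel et al. bound the number of labels by $\tilde O(Kd^2/\varepsilon^2)$. They ask whether their multiple-teacher bounds can be improved by exploiting structure among the teachers. A crowd made almost entirely of spammers is about as structured as a crowd can be. With three informative teachers, for instance, there are only $3d$ nonzero parameters, and most of the work consists of checking that a vector is zero. In ordinary regression this is much cheaper than estimating the vector.

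Section 2 shows that an adaptive adversary can remove this advantage completely for up to about $d$ spammers. Each of them then costs $\Omega(d^2/\varepsilon^2)$ labels, as much as the known upper bound charges for an expert. Section 3 shows that the adversary cannot do this to many more than $d$ spammers at once. We give an algorithm whose label bound has $\tilde O(s+d+Kd^{-1/3})$ in place of $K$, where $s$ is the unknown number of informative teachers.

The table summarizes the results for $3\le s\le d$ and $K$ polynomial in $d$. It omits the factor $1/\varepsilon^2$ and logarithms. The lower bounds need large $d$, small $\varepsilon$, $\tau\le1/2$ and a long enough polynomial horizon.

| Number of teachers | Dekel et al. | Lower bound (Theorem 1) | Upper bound (Theorem 7) |
|---|---|---|---|
| $K\le d$ | $Kd^2$ | $Kd^2$ | $Kd^2$ |
| $d\le K\le d^{4/3}$ | $Kd^2$ | $d^3$ | $d^3$ |
| $K\ge d^{4/3}$ | $Kd^2$ | $d^3+Kd^{3/2}$ | $Kd^{5/3}$ |

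We do not determine the exact rate in the last row.

### 1.1 Related Work on Selective Sampling

Cesa-Bianchi et al. (2009) study a single teacher and an oblivious adversary, using a query rule that ignores the labels. For known $\varepsilon$, applying such a rule to every teacher costs $\tilde O(Kd/\varepsilon^2)$ labels. Adaptivity is therefore essential to our lower bounds.

Sekhari et al. (2023) extend selective sampling, with one or several teachers, to general function classes. Their query bounds contain the product of a regression regret and an eluder dimension, which is of order $d^2$ for a linear teacher. They also prove a lower bound in terms of the star number. Their upper bounds do not improve when teachers are spammers. The removal of poor annotators has been studied for batch data by Dekel and Shamir (2009) and Raykar and Yu (2012), among others.

### 1.2 Related Work on Adaptive Designs

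For regression with independent covariates, testing is easier than estimation by a factor of $\sqrt d$ (Ingster et al., 2010). This is the source of the exponent $3/2$ in our second lower bound. Khamaru et al. (2021) and Lattimore (2023) show that adaptive covariates force confidence intervals to widen with the dimension.

The closest lower bound technique is that of Jin (2026), for linear bandits with adaptive action sets. Jin hides an action correlated with the learner's estimation error among decoys with the same distribution, and we use this planting idea too. In our problem the labels must be spent while the true vectors are zero. We therefore also have to conceal that there is anything to estimate, and to do so for many teachers with one instance sequence.

Our algorithm uses importance weighting, as in label-efficient prediction (Cesa-Bianchi et al., 2005). It also uses a damped recursion related to the online decorrelation of Deshpande et al. (2018). Its main new ingredient is Lemma 10, which limits how many spammers one adaptive instance sequence can keep under suspicion.

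## 2. The Lower Bounds

We fix the setting in Section 2.1, describe the adversary in Section 2.2, and analyze it in Section 2.3.

### 2.1 Preliminaries and Notation

The game lasts $T$ rounds, and $T$ is known. All vectors $\mathbf u_j$ and $\mathbf x_t$ have norm at most one. The adversary may randomize. It knows the $\mathbf u_j$ and sees all past queries and labels.

Write $\Delta_{j,t}=\mathbf u_j^\top\mathbf x_t$. Given the past and $\mathbf x_t$, the label $y_{j,t}\in\{-1,+1\}$ has mean $\Delta_{j,t}$, and the labels of round $t$ are independent of the learner's coins on that round. The lower bounds use labels that are independent across teachers. The upper bound allows any dependence across teachers.

Fix a tolerance $\tau\ge0$, and let
$$C_t(\gamma)=\Big\{j:\ |\Delta_{j,t}|\ge\max_i|\Delta_{i,t}|-\tau+\gamma\Big\},\qquad \Delta_{S,t}=\frac1{|S|}\sum_{j\in S}\Delta_{j,t}.$$
The confident teachers are those in $C_t(0)$, and $\Delta_t=\Delta_{C_t(0),t}$ is their average margin. The regret of the predictions $\hat y_t$ is
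$$R_T=\sum_{t=1}^T|\Delta_t|\,\mathbf 1\{\hat y_t\Delta_t<0\},$$
and $N_T$ is the total number of labels requested.

A nonempty set $S$ is *admissible* if $C_t(\varepsilon)\subseteq S\subseteq C_t(-\varepsilon)$. Round $t$ is *$\varepsilon$-clear* if $\operatorname{sgn}(\Delta_t)\Delta_{S,t}>\varepsilon$ for every admissible $S$. Let $T_\varepsilon$ count the rounds with $|\Delta_t|\le\varepsilon$, and let $T'_\varepsilon$ count the other rounds that are not $\varepsilon$-clear. These are the hardness terms of Dekel et al., with empty sets of teachers disregarded.

An *environment* consists of the teachers and the adversary. It is $\varepsilon$-clear if $T_\varepsilon=T'_\varepsilon=0$ almost surely. A possibly randomized learner is *$(\varepsilon,R)$-reliable* if $\mathbb P(R_T>R)\le0.01$ in every $\varepsilon$-clear environment with at most three informative teachers. The learner may know $\varepsilon$.

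### 2.2 The Adversary

Let $\varepsilon\le2^{-14}$ and $\tau\le1/2$. Set
$$D=d-1,\quad \rho=512\varepsilon,\quad \sigma^2=\frac{\rho^2}{4D},\quad \kappa=10^{-3},\quad q=\Big\lfloor\frac\kappa{\rho^2}\Big\rfloor,\quad L=\Big\lceil\frac{2R}\varepsilon\Big\rceil .$$
Since $\rho^2\le\kappa$, we have $q\ge\kappa/(2\rho^2)$.

All instances have the form $(1,\mathbf z)/\sqrt2$, with $\mathbf z\in\mathbb R^D$ and $\|\mathbf z\|\le1$. Teachers 1 and 2 use only the first coordinate, and their margins are constant:
$$\Delta_{1,t}=\tau+3\varepsilon,\qquad \Delta_{2,t}=-\tau\,\mathbf 1\{\tau\ge6\varepsilon\}.$$
All other teachers are spammers. We call teachers $3,\dots,k+2$ the *suspects*.

The adversary tracks what a Bayesian would believe about each suspect, if that suspect had a vector $\sqrt2(0,\mathbf v)$. The prior $\pi$ of $\mathbf v$ is $N(\mathbf 0,\sigma^2I_D)$ conditioned on $\|\mathbf v\|\le\rho$. At any moment, let
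$$\pi_j(d\mathbf v)\ \propto\ \pi(d\mathbf v)\prod(1+y\,\mathbf v^\top\mathbf z),$$
where the product runs over the pairs $(\mathbf z,y)$ that the learner has obtained from teacher $j$. Let $\boldsymbol\mu_j$ be the mean of $\pi_j$.

The adversary has two versions. With $\Gamma=\ln(KD^4)$, their parameters are as follows.

| | $k$ | $m$ | $\alpha$ | Protected suspects |
|---|---|---|---|---|
| First version | $\min\{K-2,\lfloor D/2\rfloor\}$ | $D^2$ | $0$ | all |
| Second version | $K-2$ | $\lfloor D^{3/2}/\sqrt\Gamma\rfloor$ | $\sqrt{\Gamma/(2D)}$ | the current target |

The number $\alpha$ is used only in the analysis. Put $n=qm$ and $B=km$.

> **The null adversary.** For blocks $b=1,\dots,B$:
>
> 1. Let the *target* $j(b)$ be the next suspect in cyclic order, and draw $\mathbf g_b\sim\pi_{j(b)}$.
> 2. Let $P_b$ be the orthogonal projection onto the complement of the span of the protected suspects' means. Set $\mathbf z_b=-P_b\mathbf g_b/\rho$.
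> 3. Present $(1,\mathbf z_b)/\sqrt2$ repeatedly, until some suspect has been queried $q$ times in this block or $L$ rounds have passed.
>
> On all remaining rounds, present $(1,\mathbf 0)/\sqrt2$.

In both versions,
$$m\le D^2,\qquad m^2\alpha^2\le\frac{D^2}2,\qquad q\sigma^2\le\frac\kappa{4D},\qquad \operatorname{rank}P_b\ge\frac D2. \tag{1}$$

### 2.3 Analysis

The idea is that any one of the draws $\mathbf g_b$ could be the true vector of its target. The target would then be an expert on that block and would reverse the correct prediction. Ruling this out takes about $q$ labels per block. The learner's alternative is to establish once and for all that the target is a spammer. The projection in step 2 obstructs this, because it makes the labels of a protected teacher look like fair coins even when $\mathbf v\ne\mathbf 0$.

**Theorem 1** *There are absolute constants $c_0,d_0>0$ such that the following holds. Let $d\ge d_0$, $K\ge3$, $0<\varepsilon\le2^{-14}$, $0\le\tau\le1/2$, $R\ge1$ and $T\ge3Kd^2R/\varepsilon$. There is an $\varepsilon$-clear environment with at most two informative teachers in which every $(\varepsilon,R)$-reliable learner has*
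$$\mathbb E[N_T]\ \ge\ c_0\,\frac{\min\{K,d\}\,d^2}{\varepsilon^2}.$$
*If $K\le e^{c_0d}$, there is also such an environment in which every $(\varepsilon,R)$-reliable learner has*
$$\mathbb E[N_T]\ \ge\ c_0\,\frac{Kd^{3/2}}{\varepsilon^2\sqrt{\ln(Kd)}}.$$

The two bounds come from the two versions of the adversary, and we prove them together. The condition on $T$ gives $T\ge BL$, so all blocks are completed. By the choice of $c_0$ and $d_0$, we may assume that $D$ is large and, in the second version, that $\Gamma\le2^{-20}D$.

Lemmas 2 and 3 record properties of the construction. Lemma 4 finds a block that a frugal learner neglects. Lemmas 5 and 6 show that an expert can be planted in this block without being noticed.

**Lemma 2** *Suppose that one teacher $j\ge3$ has margin $\xi$, and all other teachers except 1 and 2 have margin zero. If $|\xi|\le\varepsilon$, the round is $\varepsilon$-clear and $\Delta_t>0$. If $\xi\le-16\varepsilon$, the round is $\varepsilon$-clear and $\Delta_t<0$.*

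The proof is a case check, given in Appendix B. In particular, the null environment is $\varepsilon$-clear.

**Lemma 3** *At all times $\operatorname{Cov}(\pi_j)\preceq\sigma^2I$, and for $\mathbf v\sim\pi_j$, $\|\mathbf e\|\le1$ and $a>0$,*
$$\mathbb P\big(|\mathbf e^\top(\mathbf v-\boldsymbol\mu_j)|>a\big)\le2e^{-a^2/(2\sigma^2)}.$$
*One label of teacher $j$ moves $\boldsymbol\mu_j$ by at most $2\sigma^2$ in norm.*

**Proof** The indicator of the ball and the factors $1+y\,\mathbf v^\top\mathbf z$ are log-concave, so Lemma 14(v) gives the first two claims. A label $y$ changes the mean by $y\operatorname{Cov}(\pi_j)\mathbf z/(1+y\,\boldsymbol\mu_j^\top\mathbf z)$, and the denominator is at least $1-\rho\ge1/2$. ∎

Fix a reliable learner, and let $\mathbb P_0$ be the law of the game against the null adversary. For a block $b$, let $\mathcal E_b$ be the event that all of the following hold:

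- teacher $j(b)$ is queried fewer than $n$ times before block $b$;
- no suspect is queried $q$ times in block $b$, so the block lasts $L$ rounds;
- at least half of the predictions in block $b$ are $+1$.

**Lemma 4** *If $\mathbb E_0[N_T]\le kn/10$, then $\mathbb P_0(\mathcal E_b)\ge0.79$ for some $b$.*

**Proof** Choose $b$ uniformly, so that $j(b)$ is uniform over the suspects. At most $N_T/n$ suspects receive $n$ queries, so the first condition fails with probability at most $1/10$. At most $N_T/q$ blocks violate the second condition. As $Bq=kn$, it also fails with probability at most $1/10$. If the second condition holds and the third fails, Lemma 2 gives $R_T>\varepsilon L/2\ge R$. This has probability at most $0.01$. ∎

Fix such a block $b$, and write $j=j(b)$. The *planted game*, with law $\mathbb P_1$, first draws $\mathbf v\sim\pi$ and sets $\mathbf u_j=\sqrt2(0,\mathbf v)$. Its adversary follows the null rule through block $b$, except that it takes $\mathbf g_b=\mathbf v$. After block $b$ it presents $(1,\mathbf 0)/\sqrt2$.

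The *transcript* records the learner's random seed, the vectors $\mathbf g_a$ and the requested labels, in order. We stop recording at the end of block $b$. If teacher $j$ gives its $n$th label before block $b$, we stop at the end of that round instead. The transcript determines $\mathcal E_b$. From now on, blocks and labels refer only to those recorded.

Before $\mathbf g_b$ is drawn, the only entries whose conditional law depends on $\mathbf v$ are the labels of teacher $j$. Up to that moment, therefore, $\pi_j$ is the true posterior of $\mathbf v$ under $\mathbb P_1$, and $\boldsymbol\mu_j$ is a martingale started at $\mathbf 0$.

Let $\boldsymbol\mu^{(a)}$ be the value of $\boldsymbol\mu_j$ at the start of block $a$, and define
$$\mathcal F=\big\{\,|\mathbf z_a^\top\boldsymbol\mu^{(a)}|\le\alpha\|\boldsymbol\mu^{(a)}\|\ \text{ for all }a<b\,\big\}.$$
In the first version $\mathcal F$ always holds. In the second, $\mathbf z_a=-P_a(\mathbf g_a-\boldsymbol\mu_{j(a)})/\rho$, because the target is protected. By Lemma 3, block $a$ violates $\mathcal F$ with probability at most $2e^{-\alpha^2\rho^2/(2\sigma^2)}=2e^{-\Gamma}$. Thus, in both versions,
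$$\mathbb P_1(\mathcal F^c)\le2m/D^4. \tag{2}$$

**Lemma 5** *The laws of the transcript under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $0.06$.*

**Proof** We apply the chain rule to $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$. The vector $\mathbf g_b$ has conditional law $\pi_j$ in both games, so only the labels of teacher $j$ contribute. A label with conditional mean $\xi$ has divergence at most $\xi^2$ from a fair coin. The labels in block $b$ therefore contribute at most $q\rho^2\le\kappa$.

A label in block $a<b$ has conditional mean $\mathbf z_a^\top\boldsymbol\mu_j$, and
$$(\mathbf z_a^\top\boldsymbol\mu_j)^2\le2(\mathbf z_a^\top\boldsymbol\mu^{(a)})^2+2\|\boldsymbol\mu_j-\boldsymbol\mu^{(a)}\|^2.$$
Before block $b$, the martingale $\boldsymbol\mu_j$ makes at most $n$ moves, each of norm at most $2\sigma^2$. Doob's inequality gives $\mathbb E_1\max\|\boldsymbol\mu_j\|^2\le16\sigma^4n$. Summing over these labels and using (1) and (2), we get
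$$\mathbb E_1\sum(\mathbf z_a^\top\boldsymbol\mu^{(a)})^2\le16\alpha^2\sigma^4n^2+n\rho^2\,\mathbb P_1(\mathcal F^c)\le\frac{\kappa^2}2+2\kappa.$$

Let $n_a\le q$ be the number of labels of teacher $j$ in block $a$. Martingale increments are orthogonal. Hence, for each $i<q$, the displacement of $\boldsymbol\mu_j$ caused by the first $\min\{i,n_a\}$ of these labels has expected squared norm at most $4\sigma^4\mathbb E_1n_a$. Summing over $i$ and $a$ gives
$$\mathbb E_1\sum\|\boldsymbol\mu_j-\boldsymbol\mu^{(a)}\|^2\le4\sigma^4qn\le\frac{\kappa^2}4.$$
The total divergence is at most $7\kappa$, and Pinsker's inequality completes the proof. ∎

**Lemma 6** *With $\mathbb P_1$-probability at least $0.97$, we have $|\mathbf v^\top\mathbf z_a|\le\varepsilon$ for all $a<b$, and $\mathbf v^\top\mathbf z_b\le-16\varepsilon$ if block $b$ is recorded.*

**Proof** On $\mathcal F$ we have $|\mathbf z_a^\top\boldsymbol\mu^{(a)}|\le\alpha\rho\le\varepsilon/2$. Given the transcript through $\mathbf g_a$, the vector $\mathbf v$ has law $\pi_j$. Lemma 3 then gives
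$$\mathbb P_1\big(|\mathbf z_a^\top(\mathbf v-\boldsymbol\mu^{(a)})|>\varepsilon/2\big)\le2e^{-\varepsilon^2/(8\sigma^2)}=2e^{-D/2^{19}}.$$
Now $B\le D^3$ in the first version and $B\le e^{D/2^{20}}$ in the second. By (2) and a union bound, the first claim fails with probability at most $0.02$ for large $D$.

Since $\mathbf v^\top\mathbf z_b=-\|P_b\mathbf v\|^2/\rho$, the second claim fails only on the event $\mathcal A$ that block $b$ is recorded and
$$\|P_b\mathbf v\|^2<\rho^2/32=\sigma^2D/8.$$
Let $\mathcal T$ be the part of the transcript before $\mathbf g_b$. It determines whether block $b$ is recorded and, if so, determines $P_b$. Bounding KL divergence by $\chi^2$ divergence, each label of teacher $j$ adds at most $\sigma^2/(1-\rho^2)$ to the mutual information between $\mathbf v$ and $\mathcal T$. Hence
$$I(\mathbf v;\mathcal T)\le\tfrac43n\sigma^2\le\kappa D/3.$$

Let $\mathbb Q$ be the product of the marginal laws of $\mathbf v$ and $\mathcal T$. By Markov's inequality, the density of $\pi$ is at most $4/3$ times the Gaussian density. A Chernoff bound with parameter $3/2$ and the rank bound in (1) give
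$$\mathbb Q(\mathcal A)\le\tfrac43\,e^{3D/16}\,4^{-D/4}\le\tfrac43\,e^{-0.15D}.$$
By data processing, $\mathbb P_1(\mathcal A)\ln(1/\mathbb Q(\mathcal A))\le I(\mathbf v;\mathcal T)+\ln2$. Thus $\mathbb P_1(\mathcal A)\le0.01$ for large $D$. ∎

**Proof of Theorem 1** Suppose that $\mathbb E_0[N_T]\le kn/10$. By Lemmas 4, 5 and 6, the event $\mathcal E_b$ and the conclusion of Lemma 6 hold together with $\mathbb P_1$-probability at least $0.7$. In that case Lemma 2 shows that all rounds are $\varepsilon$-clear and that $\Delta_t<-\varepsilon$ throughout block $b$. Hence $R_T>R$.

Modify the planted adversary so that it switches permanently to $(1,\mathbf 0)/\sqrt2$ whenever its next round would not be $\varepsilon$-clear. This does not affect the event just described. For every $\mathbf v$ we now have an $\varepsilon$-clear environment with at most three informative teachers. For some $\mathbf v$ it has $\mathbb P(R_T>R)\ge0.7$, which contradicts reliability.

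Therefore $\mathbb E_0[N_T]>kqm/10$. Substituting the parameters of the two versions gives the two bounds. ∎

## 3. The Upper Bound

The first adversary spends one dimension on each protected teacher, so it runs out of room near $K=d$. We now show that the same threshold limits every adversary.

### 3.1 Algorithm

For a confidence parameter $\delta\in(0,1]$, set
$$\Lambda=\ln\frac{12KTd}\delta,\quad \beta=d\Lambda^3,\quad \ell=\big\lfloor\tfrac13\log_2d\big\rfloor,\quad \lambda=2^\ell,\quad p_i=\frac{2^i}\lambda\ \ (0\le i\le\ell).$$
Then $d^{1/3}/2<\lambda\le d^{1/3}$ and $\Lambda\ge\max\{2,\ell+1\}$. We write $\|\mathbf r\|_A^2=\mathbf r^\top A\mathbf r$.

The algorithm decides *when* to query in the manner of the first multiple-teacher algorithm of Dekel et al. It keeps estimates $\hat\Delta_{j,t}$ with a common confidence radius $\theta_t$. Define $\hat C_t(\gamma)$ and $\hat\Delta_{S,t}$ from these estimates as in Section 2.1. Call a nonempty set $S$ *plausible* if $\hat C_t(2\theta_t)\subseteq S\subseteq\hat C_t(-2\theta_t)$.

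The new part is the choice of *whom* to query. Every teacher starts on probation, where its estimate is zero and its labels are subsampled. A teacher that fails a test is hired, and is queried on every active round from then on.

> **Algorithm 1: Probation Sampler**
>
> Initialize $A=2\lambda I$. Put every teacher $j$ on probation, with $\mathbf w_j=\mathbf 0$, $\Psi_j=0$ and $\mathbf r_{j,0}=\dots=\mathbf r_{j,\ell}=\mathbf 0$. For $t=1,\dots,T$:
>
> 1. Receive $\mathbf x_t$. Set $h_t=\mathbf x_t^\top A^{-1}\mathbf x_t$, $\theta_t=\sqrt{300\beta h_t}$ and $\hat\Delta_{j,t}=\mathbf w_j^\top\mathbf x_t$. Predict $\hat y_t=\operatorname{sgn}\hat\Delta_{\hat C_t(0),t}$, breaking ties arbitrarily.
> 2. If $\hat y_t\hat\Delta_{S,t}>\theta_t$ for every plausible $S$, go to the next round. Otherwise the round is *active*. Set $M_t=I-\lambda\mathbf x_t\mathbf x_t^\top A^{-1}$.
> 3. Query each hired teacher $j$, and set $\mathbf w_j\leftarrow(A+\mathbf x_t\mathbf x_t^\top)^{-1}(A\mathbf w_j+y_{j,t}\mathbf x_t)$.
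> 4. For each teacher $j$ on probation:
>    - Let its *level* be the least $i$ with $\|\mathbf r_{j,i}\|^2_{A^{-1}}\le16d\Lambda$.
>    - Query it independently with probability $p_i$. Set $\tilde y_{j,t}=y_{j,t}/p_i$ if it is queried, and $\tilde y_{j,t}=0$ otherwise.
>    - Set $c_{j,t}=\lambda\mathbf x_t^\top A^{-1}\sum_{i'}\mathbf r_{j,i'}$ and $\Psi_j\leftarrow\Psi_j+c_{j,t}\tilde y_{j,t}$.
>    - For every $i'$, set $\mathbf r_{j,i'}\leftarrow M_t\mathbf r_{j,i'}+\mathbf 1\{i'=i\}\,\tilde y_{j,t}\mathbf x_t$.
> 5. Set $A\leftarrow A+\mathbf x_t\mathbf x_t^\top$. Hire each teacher on probation with $|\Psi_j|>14\beta$ or $\|\mathbf r_{j,\ell}\|^2_{A^{-1}}>16d\Lambda$.

Step 5 ensures that a level always exists. Step 2 amounts to minimizing the additive function $\sum_{j\in S}(\hat y_t\hat\Delta_{j,t}-\theta_t)$, which takes $O(K)$ time. With rank-one updates of $A^{-1}$ and of the norms, a round takes $O(d^2+Kd(\ell+1))$ time.

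### 3.2 Analysis

We first explain the choice of $\lambda$. The statistic $\Psi_j$ correlates a teacher's new labels with its recent ones. The residuals $\mathbf r_{j,i}$ store the part of the old labels that has not yet been checked in this way. If both are small, the teacher's vector is small on the data seen so far.

At sampling rate $p$, a typical spammer has squared residual about $d/(\lambda p)$, and its statistic fluctuates by about $\sqrt{\lambda d}/p$. Both are of order $d$ when $p=1/\lambda=d^{-1/3}$. The adversary can inflate a residual by avoiding its direction, and the algorithm responds by raising that teacher's level.

**Theorem 7** *Run Algorithm 1 with any $\tau\ge0$, in any environment with at most $s$ informative teachers. Let*
$$K_{\rm eff}=\min\big\{K,\ s+18d\Lambda^2+6Kd^{-1/3}\big\}.$$
*With probability at least $1-\delta$,*
$$R_T\le\inf_{\varepsilon>0}\Big\{\varepsilon T_\varepsilon+T'_\varepsilon+\frac{10^4d^2\Lambda^4}{\varepsilon^2}\Big\},\qquad N_T\le2K_{\rm eff}\inf_{\varepsilon>0}\Big\{T_\varepsilon+T'_\varepsilon+\frac{10^4d^2\Lambda^4}{\varepsilon^2}\Big\}+\Lambda.$$

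Lemma 8 shows that the confidence radius is valid. Lemmas 9 and 10 bound the cost of an active round, and Lemma 11 limits the number of active rounds.

Sums over time run over active rounds, and $A_t$ denotes the matrix after round $t$. We use the standard bounds
$$h_t\le\frac1{2\lambda},\qquad \sum_th_t\le2\ln\frac{\det A_T}{\det A_0}\le2d\Lambda. \tag{3}$$
In the coordinates $\mathbf r\mapsto A_{t-1}^{-1/2}\mathbf r$, the map $M_t$ is symmetric with eigenvalues in $[0,1]$. Hence neither applying $M_t$ nor updating $A$ increases $\|\cdot\|_{A^{-1}}$.

The proofs use the inequalities of Appendix A, and Lemma 9, to exclude events of probability at most $e^{-\Lambda}$ each. There are at most $6K+(\ell+1)(K+1+2T)+1\le12KTd$ such events. We work on the *good event* that none of them occurs, which has probability at least $1-\delta$.

**Lemma 8** *On the good event, $|\hat\Delta_{j,t}-\Delta_{j,t}|\le\theta_t$ for all $j$ and $t$. Moreover, every spammer has $|\Psi_j|\le14\beta$ at all times.*

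**Proof** Fix $j$, and drop this index from $c$, $\tilde y$ and $\Psi$. Write
$$\mathbf r=\sum_i\mathbf r_{j,i},\qquad \xi_t=\Delta_{j,t},\qquad \nu_t=\tilde y_t-\xi_t.$$
We first consider times up to and including the last update on probation.

A residual receives input only when its norm is at most $4\sqrt{d\Lambda}$, and the input has norm at most $\lambda\sqrt{h_t}\le\sqrt{d\Lambda}$. Therefore
$$\|\mathbf r\|_{A^{-1}}\le5(\ell+1)\sqrt{d\Lambda}\le5\sqrt\beta,\qquad |c_t|\le5\sqrt{\lambda\beta/2}.$$
The variable $\nu_t$ has conditional mean zero, conditional variance at most $\lambda$, and magnitude at most $2\lambda$. Since $\lambda^3\le d$, we get $|c_t\nu_t|\le10d\Lambda^2$ and $|c_t\tilde y_t|\le2\beta$. The hiring rule then gives $|\Psi|\le16\beta$.

The total residual obeys $\mathbf r_t=\mathbf r_{t-1}+(\tilde y_t-c_t)\mathbf x_t$. By (3),
$$\|\mathbf r_t\|^2_{A_t^{-1}}-\|\mathbf r_{t-1}\|^2_{A_{t-1}^{-1}}\le\frac{2c_t(\tilde y_t-c_t)}\lambda+h_t(\tilde y_t-c_t)^2\le\frac{2c_t\tilde y_t-c_t^2}\lambda+2h_t\tilde y_t^2 .$$
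The terms $h_t\tilde y_t^2$ lie in $[0,\lambda/2]$ and have conditional mean at most $\lambda h_t$. By Lemma 14(ii), their sum is at most $5\lambda d\Lambda$. Summing the last display gives
$$\sum c_t^2\le2|\Psi|+10\lambda^2d\Lambda.$$
Two applications of Lemma 14(i) now yield
$$\Big|\sum c_t\nu_t\Big|\le\frac{\lambda\sum c_t^2}{10d\Lambda^2}+10\beta\le\frac{|\Psi|}5+11\beta,\qquad \Big|\sum\xi_t\nu_t\Big|\le\frac12\sum\xi_t^2+2\lambda\Lambda. \tag{4}$$
For a spammer $\Psi=\sum c_t\nu_t$, so (4) gives $|\Psi|\le14\beta$.

For a general teacher, multiplying $\mathbf r=\sum(\tilde y_t-c_t)\mathbf x_t$ by $\mathbf u_j^\top$ gives the identity
$$\sum\xi_t^2=\mathbf u_j^\top\mathbf r+\Psi-\sum c_t\nu_t-\sum\xi_t\nu_t .$$
Let $W=\|\mathbf u_j\|_A^2\le2\lambda+\sum\xi_t^2$. By Cauchy–Schwarz, $\mathbf u_j^\top\mathbf r\le5\sqrt{W\beta}$. Combining this with (4) and $|\Psi|\le16\beta$, we obtain $W\le10\sqrt{W\beta}+75\beta$. Hence
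$$\|\mathbf u_j\|_A\le15\sqrt\beta. \tag{5}$$

Now suppose that teacher $j$ is hired at the end of round $t_0$. For $t\ge t_0$,
$$A_t(\mathbf w_j-\mathbf u_j)=-A_{t_0}\mathbf u_j+\sum_{t_0<t'\le t}(y_{j,t'}-\xi_{t'})\mathbf x_{t'} .$$
In the norm $\|\cdot\|_{A_t^{-1}}$, the first term is at most $15\sqrt\beta$ by (5). The second is at most $\sqrt{3\beta}$ by Lemma 14(iii), applied with the noise set to zero during probation. Thus $\|\mathbf w_j-\mathbf u_j\|_A^2\le300\beta$ both before and after hiring, and Cauchy–Schwarz gives the claim. ∎

For a matrix $F$ with $d$ rows, write $\|F\|_t^2=\operatorname{tr}(F^\top A_t^{-1}F)$.

**Lemma 9** *Let $F_0=0$, and let $F_t=M_tF_{t-1}+\mathbf x_t\mathbf a_t^\top$ on active rounds, with no change on other rounds. Suppose that, given the past and $\mathbf x_t$, we have $\mathbb E\exp(\mathbf e^\top\mathbf a_t)\le\exp(\gamma^2\|\mathbf e\|^2/2)$ for all $\mathbf e$. Then with probability at least $1-e^{-\Lambda}$, for all $t$,*
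$$\|F_t\|_t^2\le\sum_{t'\le t}h_{t'}\|\mathbf a_{t'}\|^2+\frac{2\gamma^2\Lambda}\lambda .$$

**Proof** Let $\mathbf f_t=F_{t-1}^\top A_{t-1}^{-1}\mathbf x_t$ and $\mathbf e_t=(1-\lambda h_t)\mathbf f_t$. Expanding the square gives
$$\begin{aligned}\|F_t\|_t^2-\|F_{t-1}\|_{t-1}^2&\le-(2\lambda-\lambda^2h_t)\|\mathbf f_t\|^2+2\mathbf e_t^\top\mathbf a_t+h_t\|\mathbf a_t\|^2\\&\le\big(2\mathbf e_t^\top\mathbf a_t-\lambda\|\mathbf e_t\|^2\big)+h_t\|\mathbf a_t\|^2 .\end{aligned}$$
The process $\exp\big(\frac\lambda{2\gamma^2}\sum(2\mathbf e_t^\top\mathbf a_t-\lambda\|\mathbf e_t\|^2)\big)$ is a supermartingale. Ville's inequality completes the proof. ∎

**Lemma 10** *On the good event no spammer is hired. On every active round, the spammers' query probabilities sum to at most $3K/\lambda+18d\Lambda^2$.*

**Proof** Fix a level $i$, and let $p=p_i$. Let $J_{j,t}$ indicate that spammer $j$ is on probation at level $i$ on round $t$, and let $I_{j,t}$ indicate that it is queried. The scalar input to $\mathbf r_{j,i}$ is
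$$J_{j,t}\,y_{j,t}+\eta_{j,t},\qquad\text{where }\ \eta_{j,t}=J_{j,t}\,y_{j,t}\,(I_{j,t}/p-1).$$
By linearity, $\mathbf r_{j,i}$ is the sum of a *label part* and a *coin part*, driven by these two inputs.

Lemma 9 with $\gamma=1$ bounds the squared norm of each label part by $4d\Lambda$. At level $\ell$ the coin part vanishes. Together with Lemma 8, this shows that no spammer is hired.

Arrange the coin parts of all spammers as the columns of one matrix. We split this matrix as $G_t+H_t$. Set $G_0=H_0=0$, let $\Pi_t$ be the orthogonal projection onto the row space of $G_{t-1}$, and on active rounds put
$$G_t=M_tG_{t-1}+\mathbf x_t\big((I-\Pi_t)\boldsymbol\eta_t\big)^\top,\qquad H_t=M_tH_{t-1}+\mathbf x_t(\Pi_t\boldsymbol\eta_t)^\top .$$
The projection $\Pi_t$ is determined by the past. Its rank is at most $d$, however large $K$ is.

Condition on the past, on $\mathbf x_t$ and on all labels of round $t$. The coordinates of $\boldsymbol\eta_t$ are then independent and centered, with variances at most $1/p$ and ranges of length at most $1/p$. For a fixed orthogonal projection $\Pi$, the norm $\|\Pi\boldsymbol\eta_t\|$ is a convex, $(1/p)$-Lipschitz function of the coins. Its mean is at most $\sqrt{\operatorname{rank}(\Pi)/p}$. Since $1/p\le\lambda$, Lemma 14(iv) gives
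$$\|\Pi_t\boldsymbol\eta_t\|^2\le\frac{2d+4\lambda\Lambda}p,\qquad \|(I-\Pi_t)\boldsymbol\eta_t\|^2\le V:=\frac{2K+4\lambda\Lambda}p .$$

By Hoeffding's lemma, Lemma 9 applies to $H_t$ with $\gamma=1/p$. Hence
$$\|H_t\|_t^2\le\frac{2d\Lambda(2d+4\lambda\Lambda)+2\Lambda}p\le\frac{14d^2\Lambda^2}p .$$

For $G_t$ the cross terms vanish, because $G_{t-1}(I-\Pi_t)=0$. Thus
$$G_tG_t^\top\preceq M_tG_{t-1}G_{t-1}^\top M_t^\top+V\mathbf x_t\mathbf x_t^\top .$$
We also have
$$M_tA_{t-1}M_t^\top=A_{t-1}-(2\lambda-\lambda^2h_t)\mathbf x_t\mathbf x_t^\top\preceq A_{t-1}-\lambda\mathbf x_t\mathbf x_t^\top .$$
By induction, $G_tG_t^\top\preceq(V/\lambda)A_t$, whatever instances the adversary chooses. It follows that $\|G_t\|_t^2\le dV/\lambda$, and so
$$\|G_t+H_t\|_t^2\le\frac{4dK/\lambda+36d^2\Lambda^2}p .$$

A spammer whose level exceeds $i$ has $\|\mathbf r_{j,i}\|^2_{A^{-1}}>16d\Lambda$, so its coin part has squared norm more than $4d\Lambda$. The number of such spammers is therefore at most $\big(K/(\lambda\Lambda)+9d\Lambda\big)/p_i$. Since $p_0=1/\lambda$ and $p_{i+1}=2p_i$, the query probabilities sum to at most
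$$\frac K\lambda+2\ell\Big(\frac K{\lambda\Lambda}+9d\Lambda\Big)\le\frac{3K}\lambda+18d\Lambda^2 .\qquad∎$$

The next lemma adapts Lemmas 15 and 16 of Dekel et al. Its proof is in Appendix B.

**Lemma 11** *Suppose that $|\hat\Delta_{j,t}-\Delta_{j,t}|\le\theta_t$ for all $j$. If round $t$ is not active, then $\hat y_t\Delta_t>0$. If it is active and $\varepsilon$-clear, then $4\theta_t>\varepsilon$.*

**Proof of Theorem 7** By Lemmas 8 and 11 and by (3), the number of active $\varepsilon$-clear rounds is at most
$$\frac{16}{\varepsilon^2}\sum\theta_t^2\le\frac{9600\,d^2\Lambda^4}{\varepsilon^2}.$$
Only active rounds incur regret. A round counted by $T_\varepsilon$ costs at most $\varepsilon$, and any other round costs at most one. This proves the regret bound.

By Lemma 10, the query probabilities on an active round sum to at most $K_{\rm eff}$. Applying Lemma 14(ii) to the individual query indicators gives the bound on $N_T$. ∎

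### 3.3 Comparing the Bounds

**Corollary 12** *Let $d\ge d_0$, $3\le K\le d^{4/3}$, $3\le s\le d$, $0<\varepsilon\le2^{-14}$ and $0\le\tau\le1/2$. Define $\Lambda$ with $\delta=1/(100KT)$, let $R=10^4d^2\Lambda^4/\varepsilon^2$, and suppose that $T\ge3Kd^2R/\varepsilon$. Let $N^\star$ be the infimum, over $(\varepsilon,R)$-reliable learners, of the worst-case value of $\mathbb E[N_T]$ in $\varepsilon$-clear environments with at most $s$ informative teachers. Then*
$$c_0\,\frac{\min\{K,d\}\,d^2}{\varepsilon^2}\ \le\ N^\star\ \le\ O\Big(\frac{\min\{K,d\}\,d^2\Lambda^6}{\varepsilon^2}\Big).$$

**Proof** The lower bound is Theorem 1. By Theorem 7, Algorithm 1 is reliable, and here $K_{\rm eff}=O(\min\{K,d\}\Lambda^2)$. The failure event adds at most $\delta KT\le1$ to $\mathbb E[N_T]$. ∎

The condition on $T$ is met by a polynomial in $d$ and $1/\varepsilon$.

**Remark 13** *The proof of Theorem 7 uses only that labels lie in $[-1,1]$ and have linear means, so it also covers duplicate teachers. Hire teacher 1 at the start, and run the procedure for each $j>1$ on the labels $(y_{j,t}-y_{1,t})/2$. Estimate $\mathbf u_j$ by $\mathbf w_1+2\mathbf w_j$, and triple $\theta_t$. The same bounds follow up to constants, with $s=1+|\{j:\mathbf u_j\ne\mathbf u_1\}|$.*

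## 4. Conclusions and Open Questions

In the setting of Corollary 12, the $\tilde O(Kd^2/\varepsilon^2)$ label bound of Dekel et al. is optimal up to logarithmic factors for $K\le d$, even when all but three teachers are promised to be spammers. For polynomially larger crowds of spammers it is not optimal. The optimal cost stays at $\tilde\Theta(d^3/\varepsilon^2)$ throughout $d\le K\le d^{4/3}$.

Three questions remain. First, for large $K$ polynomial in $d$, we only locate the cost per spammer between $d^{3/2}/\varepsilon^2$ and $d^{5/3}/\varepsilon^2$, up to logarithms. Second, the constants and logarithmic factors in Algorithm 1 are large, and we make no claim about its practical performance. Third, Remark 13 handles copies of one designated teacher. It would be interesting to obtain similar savings when the teachers form several unknown clusters or span an unknown low-dimensional subspace.

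## Appendix A.

We collect here the standard probabilistic tools used above. The symbol $\mathbb E_t$ denotes conditional expectation given the history before $X_t$ is drawn. Parts (i)–(iii) hold simultaneously for all partial sums.

**Lemma 14**

*(i) If $\mathbb E_tX_t=0$ and $|X_t|\le a$, then with probability at least $1-2e^{-\Lambda}$,*
$$\Big|\sum X_t\Big|\le a^{-1}\sum\mathbb E_tX_t^2+a\Lambda.$$

*(ii) If $0\le X_t\le a$, then with probability at least $1-e^{-\Lambda}$,*
$$\sum X_t\le2\sum\mathbb E_tX_t+a\Lambda.$$

*(iii) Let $\mathbf x_t$ be predictable, let $X_t$ be conditionally centered and 1-sub-Gaussian, and let $A_t=A_0+\sum_{t'\le t}\mathbf x_{t'}\mathbf x_{t'}^\top$ with $A_0\succ0$. With probability at least $1-e^{-\Lambda}$,*
$$\Big\|\sum_{t'\le t}X_{t'}\mathbf x_{t'}\Big\|^2_{A_t^{-1}}\le\ln\frac{\det A_t}{\det A_0}+2\Lambda.$$

*(iv) A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $\sqrt{2\Lambda}$ with probability at most $e^{-\Lambda}$.*

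*(v) Let $\mathbf v$ have density proportional to $f(\mathbf v)e^{-\|\mathbf v\|^2/(2\sigma^2)}$, with $f$ log-concave. Then $\operatorname{Cov}(\mathbf v)\preceq\sigma^2I$, and $\mathbb E\exp(\mathbf e^\top(\mathbf v-\mathbb E\mathbf v))\le\exp(\sigma^2\|\mathbf e\|^2/2)$ for all $\mathbf e$.*

Parts (i) and (ii) follow from Ville's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$. Part (iii) is Theorem 1 of Abbasi-Yadkori et al. (2011). Part (iv) is Theorem 6.10 of Boucheron et al. (2013). The covariance bound in (v) is due to Brascamp and Lieb (1976). Applied to all exponential tilts, it bounds the Hessian of the log moment generating function, which gives the second claim.

## Appendix B.

**Proof of Lemma 2.** Suppose first that $|\xi|\le\varepsilon$. The largest confidence is $\tau+3\varepsilon$, so $C_t(\varepsilon)$ and $C_t(-\varepsilon)$ have thresholds $4\varepsilon$ and $2\varepsilon$. If $\tau<6\varepsilon$, the only admissible set is $\{1\}$, whose margin is at least $3\varepsilon$. Otherwise it is $\{1,2\}$, whose average is $3\varepsilon/2$.

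Now suppose that $\xi\le-16\varepsilon$. If $\tau<6\varepsilon$, the threshold of $C_t(-\varepsilon)$ exceeds $9\varepsilon$, and $9\varepsilon>\tau+3\varepsilon$. So only $\{j\}$ is admissible.

If $\tau\ge6\varepsilon$, every admissible set contains $j$ and is contained in $\{1,2,j\}$. The sets $\{j\}$, $\{2,j\}$ and $\{1,2,j\}$ have averages at most $-13\varepsilon/3$. The set $\{1,j\}$ is admissible only if $2\notin C_t(\varepsilon)$. In that case the largest confidence exceeds $2\tau-\varepsilon\ge\tau+5\varepsilon$, so it equals $|\xi|$. The average over $\{1,j\}$ is then less than $-\varepsilon$. ∎

**Proof of Lemma 11.** Each confidence, and hence the largest one, is estimated to within $\theta_t$. Therefore $\hat C_t(\gamma+2\theta_t)\subseteq C_t(\gamma)\subseteq\hat C_t(\gamma-2\theta_t)$ for every $\gamma$. In particular, $C_t(0)$ is plausible. If the round is not active, then $\hat y_t\hat\Delta_{C_t(0),t}>\theta_t$, and so $\hat y_t\Delta_t>0$.

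If $4\theta_t\le\varepsilon$, the same inclusions show that every plausible set is admissible. On an $\varepsilon$-clear round, every plausible $S$ then satisfies $\operatorname{sgn}(\Delta_t)\hat\Delta_{S,t}>\varepsilon-\theta_t\ge\theta_t$. Taking $S=\hat C_t(0)$ gives $\hat y_t=\operatorname{sgn}(\Delta_t)$, so the round is not active. ∎
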